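# Statistical and Computational Limits of Covariance Operator Estimation over Block Symmetric Convex Classes on a Lattice Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The range of dependence in an image varies from place to place. Classical minimax theory for covariance operators on a lattice imposes the same decay bound at every site, and its optimal rates are attained by fast algorithms.

In this paper we study all convex parameter spaces that are invariant under signed permutations within the blocks of a dyadic decomposition. The data are subgaussian with a known scale bound, the side lengths of the lattice are powers of two, and the loss is the squared operator norm. One explicit formula gives the minimax risk up to logarithmic factors. A second gives the rate attained, again up to logarithmic factors, by a single polynomial time estimator that does not know the parameter space. Under the planted clique hypothesis, and for lattices of polynomial size, no polynomial time estimator improves on the second rate by a power of the sample size. This lower bound requires either a regularity condition or a second order enlargement of the space.

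As an application, replace the maximum over sites in the usual polynomial decay condition by a local $\ell_\nu$ average, with decay exponent $\alpha>d/\nu$ on a large cubic lattice of dimension $d$. The minimax exponent is unchanged for $\nu\ge2$. Under the same hypothesis, it is unattainable in polynomial time for every $1<\nu<\infty$.

**Keywords:** Adaptive estimation, computational barrier, covariance operator, lattice graph, minimax estimation, operator norm, planted clique.

## 1 Introduction

In imaging, dependence between pixels is seldom spatially homogeneous. A few pixels along a contour may be correlated over long distances while their neighbors are not, and the positions of these pixels are unknown. We ask how well a covariance operator can be estimated in such a setting, and how much of that accuracy a feasible algorithm can deliver.

Let $X_1,\dots,X_n$ be independent copies of a process $X$ on the lattice $\mathcal G=\prod_{i=1}^d\{1,\dots,q_i\}$, with covariance operator $\Sigma=(\sigma(s,t))$. Throughout, the $q_i$ are powers of two, $p=q_1\cdots q_d\ge2$, $n\ge4$ and $L=\log(np)$. We assume a known subgaussian bound, normalized so that

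$$\mathbb E\exp\langle u,X-\mathbb EX\rangle\le \exp(\|u\|^2/2)\qquad\text{for all }u. \tag{1}$$

Cai and Yuan (2016) considered operators whose tails $T_t(r)=\sum_{s:\|s-t\|_1\ge r}|\sigma(s,t)|$ are at most $Mr^{-\alpha}$ at every site $t$. On a large cubic lattice they obtained the rate $n^{-2\alpha/(2\alpha+d)}+n^{-1}\log p$, and attained it adaptively by block thresholding. We replace this condition by an arbitrary convex one that treats the sites of each block alike.

A *cell* of level $j\ge0$ is a product of dyadic intervals of lengths $\min\{2^j,q_i\}$. Two cells of the same level are *neighbors* if their indices differ by at most one in every coordinate. A *block* of level $j$ is a product $B=Q\times Q'$ of two level $j$ cells that are not neighbors but whose parents are. Pairs of distinct neighboring sites also count as blocks of level zero.

The blocks partition the off-diagonal pairs, and $2^j\le\|s-t\|_\infty<2^{j+2}$ on a block of level $j$. We write $N=|Q|=|Q'|$ and call $Q'\times Q$ the *mirror* of $B$. For an $N\times N$ matrix $\Theta$, let $[\Theta]_B$ be the operator equal to $\Theta$ on $B$, to $\Theta^{\mathsf T}$ on the mirror, and to zero elsewhere.

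A nonempty convex set $K$ of symmetric operators with zero diagonal is *block symmetric* if it is invariant under permutations and sign changes of the rows, or of the columns, of any single block, with the mirror changed accordingly. Put

$$\mathcal F(K)=\{\Sigma:\ 0\preceq\Sigma\preceq I,\ \ \Sigma-\operatorname{diag}\Sigma\in K\},$$

and let $\mathcal P(K)$ be the collection of distributions that satisfy (1) and have covariance in $\mathcal F(K)$. The constraints may involve entrywise norms, mixed row and column norms, or Schatten norms of the blocks. They may also couple different locations and scales.

We call $K$ *regular*, with constant $c_0>0$, if the following holds. Whenever $B=Q\times Q'$, $[\Theta]_B\in K$ and $\|\Theta\|\le1$, the off-diagonal part of $c_0\Theta^{\mathsf T}\Theta$, placed on $Q'\times Q'$, belongs to $K$. In words, the class permits the short range correlations induced by a permitted long range dependence.

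Let $\mathcal U_k$ be the set of vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. For $1\le k,l\le N$ define

$$g_\Theta(k,l)=\max_{u\in\mathcal U_k,\,v\in\mathcal U_l}u^{\mathsf T}\Theta v,\qquad g_B(k,l)=\sup_{A\in K}g_{A_B}(k,l).$$

An integer $1\le h\le p$ will measure computational effort. Set

$$\bar k=\min\{k/\sqrt h,\sqrt N\},\qquad \bar l=\min\{l/\sqrt h,\sqrt N\},\qquad \chi(k,l)=k+l+\bar k\bar l,$$

$$R_n(K,h)=\frac1n+\max_{B,k,l}\ \min\Big\{1,\ g_B(k,l)^2,\ \frac{\chi(k,l)}n\Big\}. \tag{2}$$

By the maximum risk of $\hat\Sigma$ we mean $\sup_{\mathcal P(K)}\mathbb E\|\hat\Sigma-\Sigma\|^2$, where $\|\cdot\|$ is the operator norm.

**Theorem 1.** *Let $K$ be block symmetric. The following statements hold with constants $c,C>0$ depending only on $d$.*

*(i) For each $h$ there is an estimator, not depending on $K$ and computable in time polynomial in the size of the data and in $p^h$, whose maximum risk is at most $CL^6R_n(K,h)$.*

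*(ii) Every estimator has maximum risk at least $cR_n(K,p)$.*

*(iii) Every estimator whose entries are polynomials of degree at most $h$ in the data has maximum risk at least $cR_n(K,h)$.*

*(iv) Assume the planted clique hypothesis of Section 2.3. Let $p$ be at most a fixed power of $n$, and let $K=K_n$ be regular with a constant independent of $n$. For every $\varepsilon>0$, every randomized polynomial time estimator has maximum risk at least $n^{-\varepsilon}R_n(K,1)$ for all large $n$.*

*Without regularity, (iv) holds over the class $\mathcal F^+(K)$ of operators $0\preceq\Sigma\preceq I$ within operator norm distance $R_n(K,1)$ of $\mathcal F(K)$. The bound (i) with $h=1$ also holds over that class. All lower bounds use only Gaussian distributions.*

Thus $R_n(K,p)$ is the minimax rate up to logarithmic factors. Under the conditions of (iv), $R_n(K,1)$ is the optimal polynomial time rate up to a factor $n^{o(1)}$. Both depend on $K$ only through $g_B(k,l)$, which is the largest norm that the class allows to a constant $k\times l$ rectangle. The radius in $\mathcal F^+(K)$ is the square of the attainable error.

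A simple example shows that the two rates differ. On a cubic lattice, let $\mathcal F(\alpha,\nu)$ consist of the operators $0\preceq\Sigma\preceq I$ such that

$$\Big(\frac1{|Q|}\sum_{t\in Q}T_t(2^j)^\nu\Big)^{1/\nu}\le2^{-j\alpha}\qquad\text{for every cell }Q\text{ of side }2^j. \tag{3}$$

Up to constants, the case $\nu=\infty$ is the class of Cai and Yuan (2016). Finite $\nu$ is related to it as a Besov ball is to a Hölder ball.

**Corollary 1.** *Fix $1\le\nu\le\infty$, $\alpha>d/\nu$ and $A\ge1$, and let the lattice be cubic with $n\le p\le n^A$. Over $\mathcal F(\alpha,\nu)$, the minimax risk is $n^{-2\alpha_*/(2\alpha_*+d)}$ up to logarithmic factors. Under the planted clique hypothesis, the best polynomial time rate is $n^{-2\alpha_\circ/(2\alpha_\circ+d)+o(1)}$. Here*

$$\alpha_*=\alpha-d\Big(\frac1\nu-\frac12\Big)_+,\qquad \alpha_\circ=\alpha-\frac d{2\nu}.$$

Embedding (3) in a homogeneous class lowers the decay exponent to $\alpha-d/\nu$. For $\nu\ge2$, unlimited computation recovers all of this loss and polynomial time recovers exactly half. For instance, when $d=\alpha=\nu=2$ the embedding gives $n^{-1/2}$, the polynomial time rate is $n^{-3/5}$, and the minimax rate is $n^{-2/3}$.

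Our work builds on the theory of bandable covariances; see Bickel and Levina (2008), Cai, Zhang and Zhou (2010), Cai and Yuan (2012, 2016) and Al-Ghattas et al. (2024). The classes treated there present no computational barrier. The same is true of Euclidean estimation of a vector over an $\ell_q$ ball (Donoho and Johnstone, 1994) and, up to a logarithm and given an evaluation oracle, over any symmetric norm ball (Neykov, 2026). Theorem 1 is an operator norm counterpart of the latter result, in which a barrier appears and is located for each class.

Barriers derived from planted clique are known for particular sparse models; see Berthet and Rigollet (2013), Ma and Wu (2015), Gao, Ma and Zhou (2017), Brennan, Bresler and Huleihel (2018) and Cai and Wu (2020). The closest is Ma and Wu (2015), who also treat estimation of a sparse submatrix under Schatten norms. Ding et al. (2024) describe the trade-off between time and signal strength in sparse principal component analysis. Our lower bounds adapt techniques from this literature, as indicated below. The main new point is the converse: hidden constant rectangles are the only obstruction over any block symmetric class, although its members need not be sparse or of low rank.

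Section 2 proves the lower bounds, and Section 3 constructs the estimator. Section 4 evaluates the rates, and Section 5 discusses the scope of the results. The upper bound and the lemmas are proved in Section 6.

## 2 Optimal Rates of Convergence

A vector is *$i$-sparse* if it has at most $i$ nonzero entries. We write $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\circ$ for the entrywise product, and $\Theta_{\cdot J}$ for the submatrix with columns in $J$. Constants may change from line to line. By passing to the mirror block, we may assume $k\le l$ in (2).

Convexity and symmetry enter through the following lemma.

**Lemma 1.** *Let $K$ be block symmetric. For any $u\in\mathcal U_k$ and $v\in\mathcal U_l$,*

$$g_B(k,l)=\sup\{\rho:[\rho uv^{\mathsf T}]_B\in K\}.$$

*Moreover, $[\rho xy^{\mathsf T}]_B\in K$ whenever $0\le\rho\le g_B(k,l)/2$ is finite, $x$ is $k$-sparse with $\|x\|_\infty\le k^{-1/2}$, and $y$ is $l$-sparse with $\|y\|_\infty\le l^{-1/2}$.*

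In particular, if $\rho\le\min\{1,g_B(k,l)\}/2$, then

$$\Sigma_{uv}=\tfrac12(I+\Delta),\qquad \Delta=[\rho uv^{\mathsf T}]_B,\qquad u\in\mathcal U_k,\ v\in\mathcal U_l, \tag{4}$$

belongs to $\mathcal F(K)$.

### 2.1 Minimax Lower Bound

*Proof of Theorem 1(ii).* Two diagonal operators that differ by $cn^{-1/2}$ in one entry give the lower bound $c/n$.

Next fix $B$ and $k\le l$. In (4), fix $u$ and the support of $v$, and let the signs of $v$ vary. Then $\|\hat\Sigma-\Sigma_{uv}\|\ge\|\hat\Sigma_B^{\mathsf T}u-\rho v/2\|$. Changing one sign changes $\Delta$ by $8\rho^2/l$ in squared Frobenius norm. Since $\|\Delta\|\le1/2$, the Kullback–Leibler divergence between the two samples is at most $Cn\rho^2/l$.

Take $\rho^2=c\min\{1,g_B(k,l)^2,l/n\}$. Assouad's lemma (Tsybakov, 2009, Section 2.7) bounds the maximum risk below by a constant multiple of $\rho^2$. The claim follows because $\chi(k,l)\le3l$ when $h=p$. ∎

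### 2.2 Lower Bound for Polynomial Estimators

We use the Hermite expansion of the likelihood ratio, as Bandeira, Kunisky and Wein (2020) and Ding et al. (2024) do for testing.

*Proof of Theorem 1(iii).* Fix $B,k,l$. By (ii), it suffices to prove a lower bound of order

$$\rho^2=c\min\{1,\ g_B(k,l)^2,\ \bar k\bar l/n\}.$$

We may assume $h\le n$. Otherwise either $\min\{k,l\}\le h$, so that $\bar k\bar l\le k+l$, or else $k+l>n$, and in both cases (ii) applies.

Choose $k$ disjoint groups of $b=\lfloor N/k\rfloor$ coordinates. Draw $u\in\mathcal U_k$ by picking, independently in each group, a uniform coordinate and a uniform sign. Draw $v\in\mathcal U_l$ independently in the same way, and let $(u',v')$ be an independent copy of $(u,v)$.

The variable $\zeta=k\langle u,u'\rangle$ is a sum of $k$ independent symmetric $\{0,\pm1\}$ variables, and its variance is $\mu=k/b\le2k^2/N$. For $0<t\le1$ and $i\ge1$,

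$$\frac{t^{2i}\,\mathbb E\zeta^{2i}}{(2i)!}\le\mathbb E\cosh(t\zeta)-1\le e^{\mu t^2}-1\le\mu t^2e^{\mu t^2}.$$

Take $t^2=\min\{1,i/\mu\}$. For $i\le h$ we have $(kt)^{-2}\le2/(i\bar k^2)$, and hence

$$\mathbb E\langle u,u'\rangle^{2i}\le(2i)!\,e^i\,\frac2N\Big(\frac2{i\bar k^2}\Big)^{i-1}. \tag{5}$$

The same bound holds for $v$, with $\bar l$ in place of $\bar k$.

Multiply the data by $\sqrt2$. Let $\Lambda_\Delta$ be the density of $\mathcal N(0,I+\Delta)^{\otimes n}$ with respect to $\mathbb P_0=\mathcal N(0,I)^{\otimes n}$, and put $Z=\langle u,u'\rangle\langle v,v'\rangle$. A Gaussian integral gives

$$\mathbb E_0\Lambda_\Delta\Lambda_{\Delta'}=\det(I-\Delta\Delta')^{-n/2}=(1-\rho^2Z)^{-n}.$$

For one observation, $\mathbb E_\Delta\exp(\langle a,X\rangle-\|a\|^2/2)=\exp(a^{\mathsf T}\Delta a/2)$. Hence the Hermite coefficients of $\Lambda_\Delta$ of odd degree vanish, and those of degree $2r$ are homogeneous of degree $r$ in $\Delta$. The projections onto polynomials of degree at most $h$ therefore satisfy

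$$V:=\mathbb E\big[Z\,\mathbb E_0\Lambda^{\le h}_\Delta\Lambda^{\le h}_{\Delta'}\big]=\sum_{r\le h/2}\binom{n+r-1}r\rho^{2r}\,\mathbb EZ^{r+1}.$$

Only the terms $r=2i-1$ are nonzero, and the binomial coefficient is at most $(2n)^r/r!$. By (5),

$$V\le\frac{n\rho^2}{N^2}\sum_{i\ge1}C^i\Big(\frac{n\rho^2}{\bar k\bar l}\Big)^{2i-2}\le\frac1N$$

for small enough $c$, since $n\rho^2\le c\bar k\bar l\le cN$.

Let $f=2\hat\Sigma_B$ have degree at most $h$. Suppose that $\mathbb E_\Delta\|f-\Delta_B\|^2\le\epsilon^2$ for $\Delta=0$ and for all $\Delta$ in (4). By the Cauchy–Schwarz inequality,

$$\rho-\epsilon\le\mathbb E_{u,v}\mathbb E_\Delta\,u^{\mathsf T}fv=\sum_{s,t}\mathbb E_0\big[f_{st}\,\mathbb E_{u,v}(u_sv_t\Lambda_\Delta^{\le h})\big]\le\big(V\,\mathbb E_0\|f\|_{\rm F}^2\big)^{1/2}.$$

Since $\|f\|_{\rm F}^2\le N\|f\|^2$, the right side is at most $\epsilon$. Thus $\epsilon\ge\rho/2$. ∎

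### 2.3 Lower Bound for Polynomial Time Estimators

Algorithms are randomized and may receive advice of polynomial length depending on the input size. An estimator may therefore be tailored to $K$. We allow real arithmetic and sampling from the explicit densities below; see Ma and Wu (2015) for a treatment of discretization. The following hypothesis is made for this same model of computation.

**Planted clique hypothesis.** Fix $0<\eta<1/2$. Consider testing the random graph $G(M,1/2)$ against the same graph with a clique added on a uniformly random set of $\lceil M^{1/2-\eta}\rceil$ vertices. For every polynomial time test, the sum of the two error probabilities has limit inferior at least $2/3$ as $M\to\infty$.

The reduction converts edges to Gaussian variables as in Ma and Wu (2015). It then spreads the signal by orthogonal transformations, an idea taken from Brennan, Bresler and Huleihel (2018).

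*Proof of Theorem 1(iv).* Let $p\le n^A$ with $A\ge1$, let $\varepsilon<1$, and write $R=R_n(K,1)$. Suppose that a polynomial time estimator has maximum risk at most $n^{-\varepsilon}R$ for infinitely many $n$. We work along this subsequence.

By (ii), $R_n(K,p)\le Cn^{-\varepsilon}R$. Let $B=Q\times Q'$ and $k\le l$ attain the maximum in (2) for $h=1$, and put

$$\psi=\min\{1,\ g_B(k,l)^2,\ \bar k\bar l/n\}.$$

We have $\psi\le R\le R_n(K,p)+\psi$ and $\psi\le\bar kR_n(K,p)$. Hence, for large $n$,

$$R/2\le\psi\le R,\qquad \bar k\ge cn^\varepsilon. \tag{6}$$

*Parameters.* Let $H,k_0,l_0$ be the largest powers of two not exceeding $\sqrt N$, $\min\{k,H^2\}$ and $\min\{l,H^2\}$, respectively. Put $a=\min\{k_0,H\}$ and $b=\min\{l_0,H\}$. Since $N$ is a power of two,

$$k_0\ge k/2,\qquad l_0\ge l/2,\qquad a\ge\bar k/2,\qquad b\ge\bar l/2,\qquad ab\le b^2\le N.$$

Consider a planted clique instance with $M=2b^2$ and $\eta=\varepsilon/(8A)$. Then $cn^{2\varepsilon}\le M\le p$ and $M^\eta\le n^{\varepsilon/8}$. The clique occupies a fraction $\pi\asymp M^{-\eta}/b$ of the vertices.

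Fix disjoint vertex sets of sizes $ab$ and $b^2$, and let $x$ and $y$ be the indicators of the clique on them. By (6) and Chebyshev's inequality, with probability tending to one,

$$\|x\|^2=(1+o(1))\pi ab\le a,\qquad\|y\|^2=(1+o(1))\pi b^2\le b. \tag{7}$$

Let $U$ and $V$ be block diagonal orthogonal matrices of orders $ab$ and $b^2$ whose diagonal blocks are normalized Hadamard matrices of orders $k_0/a$ and $l_0/b$, respectively. These last two numbers are powers of two and are at most $b$.

A fixed set of at most $b$ vertices contains more than $L$ clique vertices with probability at most $(\pi b)^L$. Since $\pi b\to0$ and $M\le e^L$, with probability tending to one this happens for none of the Hadamard blocks. On this event and (7), $Ux$ is $k$-sparse with entries of modulus at most $L\sqrt{2a/k}$. Likewise $Vy$ is $l$-sparse with entries of modulus at most $L\sqrt{2b/l}$. Condition on such a clique and define

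$$\Theta=\lambda(Ux)(Vy)^{\mathsf T},\qquad\lambda=\frac{c_1}{4L^2}\sqrt{\frac\psi{ab}}.$$

Here $c_1=\min\{1,\sqrt{c_0}\}$ in the regular case and $c_1=1$ otherwise. Lemma 1 gives $[\Theta/c_1]_B\in K$. By (7),

$$\|\Theta/c_1\|^2\le\psi\le1,\qquad \|\Theta\|^2\ge c\,\psi\, n^{-\varepsilon/4}L^{-4}. \tag{8}$$

*From edges to a Gaussian matrix.* Put $n'=9(n+ab)$ and $\mu=\lambda\sqrt{n'}$. Since $\psi\le\min\{1,4ab/n\}$, we have $\mu\le CL^{-2}$.

Let $\phi$ be the standard normal density, and let $f_1$ be the density proportional to $\min\{\phi(\cdot-\mu),\frac32\phi\}$. The mass removed from $\phi(\cdot-\mu)$ by this minimum is at most $e^{-c/\mu^2}$. In particular, $f_0=2\phi-f_1$ is a density for large $n$.

For each pair of vertices in the two fixed sets, draw from $f_1$ if they are joined and from $f_0$ if not. A pair not contained in the clique then produces exactly a standard normal variable. The resulting matrix $\Xi$ is within $M^2e^{-cL^4}=o(1)$, in total variation, of $\mu xy^{\mathsf T}$ plus a standard Gaussian matrix. We may therefore treat $\tilde\Xi=U\Xi V^{\mathsf T}/\sqrt{n'}$ as $\Theta+G/\sqrt{n'}$, with $G$ standard Gaussian.

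*From a Gaussian matrix to a sample.* Draw independent standard Gaussian matrices $Z$ and $G'$ of sizes $n\times ab$ and $n\times b^2$. With probability tending to one, $\|Z\|^2\le n'$. In that case set

$$Z'=Z\tilde\Xi+(I-ZZ^{\mathsf T}/n')^{1/2}G',$$

and otherwise set $Z'=0$. In the first case, given $Z$, the matrix $Z'-Z\Theta$ is standard Gaussian.

Place the columns of $Z$ on sites of $Q$ and those of $Z'$ on sites of $Q'$. Fill all remaining sites with independent standard normal variables, and divide everything by two. Up to $o(1)$ in total variation, the rows form a sample of size $n$ from $\mathcal N(0,\Sigma)$, where

$$\Sigma=\tfrac14\big(I+[\Theta]_B+\Gamma\big)\preceq I$$

and $\Gamma$ is $\Theta^{\mathsf T}\Theta$ placed on $Q'\times Q'$.

If $K$ is regular, then applying regularity to $\Theta/c_1$ shows that the off-diagonal part of $\Gamma$ is in $K$. Convexity and $0\in K$ give $\Sigma\in\mathcal F(K)$. In general $\Sigma-\Gamma/4\in\mathcal F(K)$ and $\|\Gamma\|\le R$, so $\Sigma\in\mathcal F^+(K)$.

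*The test.* Run the estimator, and let $\hat\Theta$ be four times its entries in the positions of $\Theta$. By (6), (8) and Markov's inequality, $\|\hat\Theta-\Theta\|=o_P(\|\Theta\|)$. Since $\Theta V=\lambda Uxy^{\mathsf T}$ has rank one, the leading right singular vector $\hat v$ of $\hat\Theta V$ is within $o_P(1)$ of $\pm y/\|y\|$.

Let $\kappa=\lceil\pi b^2\rceil$, and select the $\kappa$ vertices on which $|\hat v|$ is largest. All but $o_P(\kappa)$ of them belong to the clique. Report a clique if at least three quarters of the pairs of selected vertices are joined.

The power of this test tends to one. Under $G(M,1/2)$, the probability that any $\kappa$ vertices are this dense is at most $M^\kappa\exp\{-\binom\kappa2/8\}\to0$. The running time is polynomial in $M$, which contradicts the hypothesis. ∎

## 3 Adaptive Estimation

Block thresholding keeps or discards a block as a whole. When dependence is inhomogeneous, a block may contain a few important rows and columns, and these must be found. We shall remove as few columns as possible, in a fractional sense, so that what remains looks like noise.

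### 3.1 Block Trimming Estimator

If $n<4L$, set $\hat\Sigma_h=0$. Otherwise form the differences $(X_{2i-1}-X_{2i})/\sqrt2$, which are centered, have covariance $\Sigma$ and satisfy (1). Let $S$ and $S'$ be the empirical second moment operators of two disjoint groups of $\lfloor n/4\rfloor$ differences. Put $\tau=\lambda_0\sqrt{L/n}$, where $\lambda_0\ge1$ is a sufficiently large absolute constant.

Fix a block $B$, and write $Y=S_B$ and $Y'=S'_B$. For an $N\times N$ matrix $E$, let $\|E\|_{(i)}$ be the largest operator norm of an $i\times i$ submatrix, and define

$$|E|_h=\max_{1\le i\le\min\{h,N,n/L\}}\|E\|_{(i)}/\sqrt i.$$

For $h=1$ this is the largest modulus of an entry. Write $D_w=\operatorname{diag}(w)$. Over $w\in\mathbb R^N$ and $N\times N$ matrices $P,E_1,E_2,E_3$, minimize

$$\max\Big\{\sum_t(1-w_t),\ \frac{\|YD_w-E_1\|^2}{\tau^2},\ \frac{\|YD_wY'^{\mathsf T}-E_2\|}{\tau^2},\ \frac{\|P\circ(Y^{\mathsf T}Y')-E_3\|}{\tau^2}\Big\} \tag{9}$$

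subject to

$$P\succeq ww^{\mathsf T},\qquad P_{tt}=w_t\ \text{ for all }t,\qquad|E_1|_h\le\tau,\qquad|E_2|_h,\ |E_3|_h\le4\tau^2\sqrt N.$$

When $N\le n/L$, require also $\|E_1\|\le\tau\sqrt N$. The first two constraints force $0\le w_t\le1$.

This is a convex program with a bounded feasible set, described by $p^{O(h)}$ linear matrix inequalities. Any feasible point whose value is within one of the optimum will do, and the ellipsoid method finds such a point in the time stated in Theorem 1(i).

Let $\hat J=\{t:w_t<1/2\}$, and let $\hat I$ be the corresponding set for the mirror block. Estimate $\Sigma_B$ by $Y$ on $\hat I\times\hat J$ and by zero elsewhere, and estimate the diagonal by that of $S$. Finally, truncate the eigenvalues of this symmetric operator to $[0,1]$. The result is $\hat\Sigma_h$.

### 3.2 Adaptivity

The estimator obeys a risk bound at every individual covariance operator. Define

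$$R_n(\Sigma,h)=\frac1n+\max_{B,k,l}\min\Big\{g_{\Sigma_B}(k,l)^2,\ \frac{\chi(k,l)}n\Big\}.$$

**Theorem 2.** *There is a constant $C$ depending only on $d$ such that, for every distribution satisfying (1) and every $1\le h\le p$,*

$$\mathbb E\|\hat\Sigma_h-\Sigma\|^2\le CL^6R_n(\Sigma,h).$$

For $\Sigma\in\mathcal F(K)$ we have $g_{\Sigma_B}\le\min\{1,g_B\}$, so Theorem 1(i) follows. A perturbation of operator norm at most $R=R_n(K,1)\le2$ changes $g_{\Sigma_B}$ by at most $R$. Hence $R_n(\Sigma,1)\le2R+2R^2\le6R$ on $\mathcal F^+(K)$, which gives the upper bound over that class.

The three matrix terms in (9) handle rectangles of different shapes. The first controls rectangles of small area, the second those with few rows and many columns, and the third those with many rows and few columns. The profile $g_{\Sigma_B}$ itself is never computed. The proof is given in Section 6.

## 4 Evaluation of the Rates

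### 4.1 Spatially Inhomogeneous Polynomial Decay

*Proof of Corollary 1.* Put $\gamma=1/\nu$, $\beta=\alpha/d>\gamma$ and $\omega_j=2^{-j(\alpha-d/\nu)}$. Let $K$ consist of the symmetric operators with zero diagonal such that, in every block of level $j$, the vector of absolute row sums has $\ell_\nu$ norm at most $\omega_j$. Column sums are constrained through the mirror blocks. This set is block symmetric, and $\mathcal F(\alpha,\nu)\subset\mathcal F(K)$.

Conversely, let $\Sigma\in\mathcal F(K)$ and let $Q$ be a cell of level $j$. Pairs with $\|s-t\|_1\ge2^j$ lie in blocks of levels $i>j-2-\log_2d$. Each cell is the first factor of at most $6^d$ blocks of its level. Thus level $i$ contributes at most $6^d\omega_i\max\{1,2^{(j-i)d/\nu}\}$ to the $\ell_\nu(Q)$ norm of $T_t(2^j)$. These contributions sum to at most $C\omega_j$. Hence $\mathcal F(cK)\subset\mathcal F(\alpha,\nu)$, with $c$ depending on $\alpha,\nu,d$.

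Suppose that $[\Theta]_B\in K$ for a block of level $j$. The absolute row sums of $\Theta$ are at most $\omega_j\le1$. The absolute row sums of $\Theta^{\mathsf T}\Theta$ are therefore bounded by the absolute column sums of $\Theta$. The blocks inside $Q'\times Q'$ have levels $i<j$, and $\omega_i\ge\omega_j$. So $K$ is regular with $c_0=1$, and the same argument applies to $cK$ for $c\le1$.

By Lemma 1, for $k\le l$,

$$g_B(k,l)^2=N^{2\gamma-2\beta}\,\frac{k^{1-2\gamma}}l.$$

We claim that

$$nR_n(K,h)\asymp\max\{m_1,m_2\},\qquad m_1=n^{\frac1{1+2\beta-(2\gamma-1)_+}},\qquad m_2=(nh^{-\gamma})^{\frac1{1+2\beta-\gamma}}. \tag{10}$$

Let $m=\min\{ng_B(k,l)^2,\chi(k,l)\}$. Then $N\ge m/3$, and either $l\ge m/3$ or $kl\ge hm/3$. In the first case, the inequality $k^{1-2\gamma}/l\le l^{-\min\{2\gamma,1\}}$ gives $m\le Cm_1$. In the second, $k^{1-2\gamma}/l\le(kl)^{-\gamma}$ gives $m\le Cm_2$.

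The order $m_1$ is attained with $l=N\asymp m_1$, taking $k=N$ if $\gamma\le1/2$ and $k=1$ otherwise. If $h\le m_2$, the order $m_2$ is attained with $m_2\le N\le Cm_2$ and $k=l=\lceil\sqrt{hN}\rceil$. If $h>m_2$, then $m_2^{1+2\beta}\le n$ and so $m_2\le m_1$. The required blocks exist for large $n$ because $p\ge n$ and $m_1,m_2=o(n)$.

This proves (10). Now apply Theorem 1 with $h=p$ and with $h=1$. ∎

### 4.2 The Largest Possible Gap

Convexity also limits how far apart the rates can be.

**Corollary 2.** *Let $K$ be block symmetric and put $m_*=nR_n(K,p)$. Then*

$$nR_n(K,h)\le2m_*+(2m_*)^{4/3}h^{-1/3}.$$

*For $h=1$ the exponent $4/3$ cannot be reduced, even among regular classes.*

*Proof.* Fix $B$ and $k\le l$, and let $m=\min\{n,ng_B(k,l)^2,\bar k\bar l\}$. Since $nR_n(K,h)$ is at most $m_*$ plus the largest such $m$, it suffices to bound $m$. We have $m\le N$ and $l\ge\sqrt{hm}$. If $m\le h$, then $l\ge m$ and hence $m\le m_*$.

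Otherwise put $m'=m^{3/4}h^{1/4}\in[1,m]$ and $l'=\max\{l,\lceil m'\rceil\}\le N$. Extending a sign vector by random signs shows that $g_B(k,l')^2\ge(l/l')g_B(k,l)^2$. Therefore $ng_B(k,l')^2\ge m'/2$, so $m_*\ge m'/2$. This is the required bound on $m$.

Sharpness follows from (10) with $\nu=2$ and $\alpha\downarrow d/2$. ∎

## 5 Discussions

We have described the statistical and computational difficulty of covariance estimation over block symmetric convex classes through a single profile. The profile also shows when there is no gap. For example, if the blocks of level $j$ are only required to have a Schatten norm at most $\omega_j$, then $g_B\equiv\omega_j$. The maximum in (2) is then attained at $k=l=N$, and its order does not depend on $h$.

The restriction to dyadic side lengths is inessential for Theorem 2, since any lattice can be padded with variables equal to zero. The factor $L^6$ has not been optimized. For homogeneous polynomial decay, the bounds of Cai and Yuan (2016) are sharper by logarithmic factors.

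Two questions remain open. The first is whether regularity can be removed from Theorem 1(iv) without enlarging the class. It is used only to accommodate the term $\Theta^{\mathsf T}\Theta$ created by the reduction, and Theorem 1(iii) does not need it. The second concerns intermediate values of $h$. Parts (i) and (iii) give the same rate up to logarithms, but one refers to running time and the other to degree, and $\hat\Sigma_h$ is not a polynomial. They support optimality of the whole trade-off curve, but do not prove it for general algorithms.

## 6 Proofs

### 6.1 Proof of Theorem 2

We use two lemmas. The first shows that a matrix with no large wide rectangle becomes small once a few columns are deleted.

**Lemma 2.** *Let $\Theta$ have at most $p$ rows and at most $p$ columns.*

*(a) $\|\Theta\|\le L\max_{k,l}g_\Theta(k,l)$.*

*(b) If $g_\Theta(k,l)\le\gamma$ for all $k$ and all $l>m$, then there is a set $J$ of at most $m$ columns such that $\|\Theta_{\cdot J^c}\|\le L\gamma$.*

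For a block $B$ write $\Theta=\Sigma_B$, $W=Y-\Theta$ and $W'=Y'-\Theta$.

**Lemma 3.** *Let $n\ge4L$, and fix for each block a nonrandom diagonal matrix $D$ with entries in $\{0,1\}$. With probability at least $1-1/n$, the diagonal entries of $S-\Sigma$ are at most $\tau$ in modulus, and the following hold for every block, every integer $1\le i\le n/L$ and all $i$-sparse unit vectors $x,x'$:*

*(a) $|x^{\mathsf T}Wx'|\le\tau\sqrt i$ and $|x^{\mathsf T}W'x'|\le\tau\sqrt i$;*

*(b) $|\langle\Theta x,Wx'\rangle|\le\tau\sqrt i\,\|\Theta x\|$ and $|\langle Yx,W'x'\rangle|\le\tau\sqrt i\,\|Yx\|$;*

*(c) $|\langle D\Theta^{\mathsf T}x,W^{\mathsf T}x'\rangle|\le\tau\sqrt i\,\|D\Theta^{\mathsf T}x\|$ and $|\langle DY^{\mathsf T}x,W'^{\mathsf T}x'\rangle|\le\tau\sqrt i\,\|DY^{\mathsf T}x\|$.*

Cutting a submatrix into pieces of size at most $i\times i$ shows that

$$\|E_{I\times I'}\|\le\|E\|_{(i)}\big(\lceil|I|/i\rceil\,\lceil|I'|/i\rceil\big)^{1/2}. \tag{11}$$

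In particular, on the event of Lemma 3, every $i$-sparse unit vector $x$ with $i\le\min\{N,n/L\}$ satisfies

$$\|Wx\|\le\tau\sqrt{2N},\qquad\|W^{\mathsf T}x\|\le\tau\sqrt{2N}. \tag{12}$$

Put $r=R_n(\Sigma,h)$, $m=\lceil Lnr\rceil\le2Lnr$ and $\delta=\tau\sqrt m$. Then

$$L\sqrt r\le\delta\le CL\sqrt r.$$

The loss is always at most one. If $4m>n/L$, then $8L^2r>1$ and there is nothing to prove. We therefore assume $4m\le n/L$. By the definition of $r$, in every block,

$$g_\Theta(k,l)\le\sqrt r\qquad\text{whenever }\chi(k,l)>m. \tag{13}$$

If $N>m$, let $J$ be given by Lemma 2(b) with $\gamma=\sqrt r$. If $N\le m$, let $J$ contain all columns. Let $D$ be the diagonal projection onto $J^c$. In both cases $D$ is nonrandom and

$$|J|\le m,\qquad\|\Theta D\|\le\min\{\delta,\tau\sqrt N\}. \tag{14}$$

We work on the event of Lemma 3 for these matrices $D$.

#### 6.1.1 The value of the program

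Take $w=\mathbf 1_{J^c}$, $P=ww^{\mathsf T}$ and

$$E_1^0=WD,\qquad E_2^0=WD\Theta^{\mathsf T}+YDW'^{\mathsf T},\qquad E_3^0=D(W^{\mathsf T}\Theta+Y^{\mathsf T}W')D.$$

Lemma 3(a) gives the constraints on $E_1^0$. Let $x,x'$ be $i$-sparse unit vectors with $i\le\min\{N,n/L\}$. By Lemma 3(c), (12) and (14),

$$|x^{\mathsf T}E_2^0x'|\le\tau\sqrt i\,\big(\|D\Theta^{\mathsf T}x'\|+\|DY^{\mathsf T}x\|\big)\le(2+\sqrt2)\tau^2\sqrt{iN}.$$

Lemma 3(b), applied to $Dx$ and $Dx'$, gives the same bound for $E_3^0$. So this point is feasible.

Its three residuals in (9) are $\Theta D$, $\Theta D\Theta^{\mathsf T}$ and $D\Theta^{\mathsf T}\Theta D$, so by (14) its value is at most $m$. The computed point, denoted from now on by $(w,P,E_1,E_2,E_3)$, has value at most $2m$. In particular,

$$\sum_t(1-w_t)\le2m,\qquad|\hat J|\le4m. \tag{15}$$

#### 6.1.2 The discarded columns

Let $u\in\mathcal U_k$ and $v\in\mathcal U_l$ have supports $I$ and $I'$, with $I'\cap\hat J=\emptyset$. We claim that

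$$|u^{\mathsf T}\Theta v|\le11\delta. \tag{16}$$

By (13) we may assume $k+l\le m$ and $\bar k\bar l\le m$. Since $w_t\ge1/2$ on $I'$, we can write $v=D_wz$ with $z$ supported on $I'$ and $\|z\|\le2$.

*Case 1: $N\le m$ or $kl\le hm$.* If $N\le m$, then $\|E_1\|\le\delta$. Otherwise apply (11) with $i=\min\{h,m\}$. Since $kl/i\le m$,

$$\|(E_1)_{I\times I'}\|\le\tau\,(kl/i+k+l+i)^{1/2}\le\sqrt3\,\delta.$$

In both situations the identity

$$u^{\mathsf T}\Theta v=u^{\mathsf T}(YD_w-E_1)z+u^{\mathsf T}E_1z-u^{\mathsf T}Wv$$

gives $|u^{\mathsf T}\Theta v|\le(2\sqrt2+2\sqrt3+1)\delta$.

In the remaining cases $N>m$ and $kl>hm$. Since $k,l\le m$, both $k$ and $l$ exceed $h$. Since $\bar k\bar l\le m$, exactly one of them exceeds $\sqrt{hN}$.

*Case 2: $h<k\le\sqrt{hN}<l$.* Here $k\sqrt{N/h}\le m$. By (11) with $i=h$, both $|u^{\mathsf T}E_2u|$ and $|u^{\mathsf T}E_2^0u|$ are at most $8\tau^2k\sqrt{N/h}\le8\delta^2$.

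Put $\theta=\Theta^{\mathsf T}u$, $\xi=W^{\mathsf T}u$, $\xi'=W'^{\mathsf T}u$, $y=\theta+\xi$ and $y'=\theta+\xi'$. The computed point and the point of Section 6.1.1 give, respectively,

$$\Big|\sum_tw_ty_ty_t'\Big|\le10\delta^2,\qquad\Big|\sum_{t\notin J}y_ty_t'\Big|\le9\delta^2.$$

By Lemma 3(a), any $m$ coordinates of $\xi$, or of $\xi'$, have Euclidean norm at most $\delta$. With (15) this implies $\sum_t(1-w_t)\xi_t^2\le2\delta^2$, and likewise for $\xi'$. Also $\sum_{t\notin J}\theta_t^2\le\delta^2$ by (14). Hence

$$\Big|\sum_{t\notin J}(1-w_t)y_ty_t'\Big|\le(1+\sqrt2)^2\delta^2\le6\delta^2.$$

Together, these three bounds give $\sum_{t\in J}w_ty_ty_t'\le25\delta^2$.

Let $a=(\sum_{t\in J}w_t\theta_t^2)^{1/2}$. Since $|J|\le m$, the same sum is at least $a^2-2a\delta-\delta^2$. Thus $a\le7\delta$, and

$$(u^{\mathsf T}\Theta v)^2\le\sum_{t\notin\hat J}\theta_t^2\le2a^2+\delta^2\le99\delta^2.$$

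*Case 3: $h<l\le\sqrt{hN}<k$.* Here $\sqrt{lN}\le l\sqrt{N/h}\le m$. As in Case 2, $\|(E_3)_{I'\times I'}\|\le8\delta^2$, and therefore

$$z^{\mathsf T}\big(P\circ(Y^{\mathsf T}Y')\big)z\le10\delta^2\|z\|^2\le40\delta^2. \tag{17}$$

For any $x$ supported on $I'$, Lemma 3(b) and (12) give

$$\begin{aligned}\langle Yx,Y'x\rangle&=\|\Theta x\|^2+\langle Wx,\Theta x\rangle+\langle Yx,W'x\rangle\\&\ge\|\Theta x\|^2-\tau\sqrt l\,\|x\|\big(2\|\Theta x\|+\tau\sqrt{2N}\,\|x\|\big)\\&\ge\tfrac12\|\Theta x\|^2-4\delta^2\|x\|^2.\end{aligned}$$

Since $P\succeq ww^{\mathsf T}$, we can write $P=\sum_ia_ia_i^{\mathsf T}$ with $a_1=w$. Apply the last inequality to each $x=a_i\circ z$ and sum. The left side of (17) is then at least

$$\tfrac12\|\Theta v\|^2-4\delta^2\sum_tP_{tt}z_t^2\ge\tfrac12\|\Theta v\|^2-16\delta^2.$$

Hence $\|\Theta v\|^2\le112\delta^2$. This completes the proof of (16).

#### 6.1.3 Combining the blocks

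By (16) and Lemma 2(a), $\|\Theta_{\cdot\hat J^c}\|\le11L\delta$. The mirror block gives the same bound for the rows outside $\hat I$. By (15) and Lemma 3(a), $\|W_{\hat I\times\hat J}\|\le2\delta$. The error in each block is therefore at most $24L\delta$.

At each level, a cell is the first factor of at most $6^d$ blocks and the second factor of at most $6^d$ blocks. The error operator of one level thus has norm at most $6^d\cdot24L\delta$. There are at most $CL$ levels, and the diagonal contributes at most $\tau$.

Truncating the eigenvalues at most doubles the error, because $0\preceq\Sigma\preceq I$. Hence

$$\|\hat\Sigma_h-\Sigma\|\le CL^2\delta\le CL^3\sqrt r$$

on the event of Lemma 3. The complement of this event contributes at most $1/n\le r$ to the risk. ∎

### 6.2 Proof of Auxiliary Results

#### 6.2.1 Proof of Lemma 1

Let $A\in K$. Averaging over changes of sign of all blocks other than $B$ and its mirror gives $[A_B]_B\in K$. In the same way, $0\in K$.

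The average of the signed permutation matrices that fix $u\in\mathcal U_k$ is the orthogonal projection onto their common fixed space, which is the span of $u$. Averaging on both sides therefore gives $[(u^{\mathsf T}A_Bv)\,uv^{\mathsf T}]_B\in K$. Signed permutations act transitively on $\mathcal U_k$ and on $\mathcal U_l$, so $g_B(k,l)$ is at most the stated supremum. The reverse inequality is immediate from the definition.

For the second assertion, note that $x$ and $y$ lie in the convex hulls of $\mathcal U_k$ and $\mathcal U_l$. ∎

#### 6.2.2 Proof of Lemma 2

Let $x$ be a unit vector whose entries have moduli $x_1^*\ge x_2^*\ge\cdots$, continued by zeros. Then $x=\sum_kc_ku_k$, where $c_k=\sqrt k\,(x_k^*-x_{k+1}^*)$ and $u_k\in\mathcal U_k$ carries the signs of the $k$ largest entries. Moreover,

$$\sum_kc_k=\sum_kx_k^*\big(\sqrt k-\sqrt{k-1}\big)\le(1+\log p)^{1/2}\le\sqrt L. \tag{18}$$

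Applying (18) on both sides of $\Theta$ proves (a).

For (b), call a vector $y$ with entries in $\{0,\pm1\}$ *heavy* if $\|\Theta y\|^2>L\gamma^2\|y\|^2$. By (18) and the assumption, every heavy vector is $m$-sparse. Let $J$ be the support of a heavy vector $y$ with the largest number of nonzero entries, or let $J=\emptyset$ if there is no heavy vector.

If a heavy vector $y'$ were supported in $J^c$, the parallelogram identity would make one of $y\pm y'$ heavy, contradicting maximality. So $\|\Theta v\|\le\sqrt L\,\gamma$ for every $l$ and every $v\in\mathcal U_l$ supported in $J^c$. Another application of (18) gives (b). ∎

#### 6.2.3 Proof of Lemma 3

By (1), the product of two unit linear functionals of a centered observation is subexponential with an absolute constant. Bernstein's inequality (Vershynin, 2018, Section 2.8) gives, for fixed unit vectors $a,a'$ and $t>0$,

$$\mathbb P\Big\{|a^{\mathsf T}(S-\Sigma)a'|>C\big(\sqrt{t/n}+t/n\big)\Big\}\le2e^{-t}.$$

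Fix two subspaces of dimension at most $i\le n/L$. Their unit spheres have $1/4$-nets of size at most $9^i$. Take $t$ to be a large multiple of $iL$, and then take $\lambda_0$ large. Except with probability $(np)^{-10i}$, the bilinear form of $S-\Sigma$ on these subspaces has norm at most $\tau\sqrt i$. The same holds for $S'$.

Once the supports of $x$ and $x'$ are fixed, each of the six inequalities in (a)–(c) is of this form. In the two that involve $Y$, one subspace depends on $S$. There we condition on $S$, which is independent of $W'$.

There are at most $p^2$ blocks, and at most $p^{2i}$ pairs of supports of size $\min\{i,N\}$ in each. Including the diagonal entries, the total failure probability is at most $\sum_{i\ge1}7p^{2+2i}(np)^{-10i}\le1/n$. ∎

## References

[1] Al-Ghattas, O., Chen, J., Sanz-Alonso, D. and Waniorek, N. (2024). Optimal estimation of structured covariance operators. arXiv:2408.02109.

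[2] Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *Innovations in Theoretical Computer Science*.

[3] Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Conference on Learning Theory*.

[4] Bickel, P. and Levina, E. (2008). Regularized estimation of large covariance matrices. *The Annals of Statistics* **36**, 199–227.

[5] Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.

[6] Cai, T. T. and Wu, Y. (2020). Statistical and computational limits for sparse matrix detection. *The Annals of Statistics* **48**, 1593–1614.

[7] Cai, T. T. and Yuan, M. (2012). Adaptive covariance matrix estimation through block thresholding. *The Annals of Statistics* **40**, 2014–2042.

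[8] Cai, T. T. and Yuan, M. (2016). Minimax and adaptive estimation of covariance operator for random variables observed on a lattice graph. *Journal of the American Statistical Association* **111**, 253–265. Preprint dated November 2012.

[9] Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *The Annals of Statistics* **38**, 2118–2144.

[10] Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics* **24**, 865–914.

[11] Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* **99**, 277–303.

[12] Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. *The Annals of Statistics* **45**, 2074–2101.

[13] Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *The Annals of Statistics* **43**, 1089–1116.

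[14] Neykov, M. (2026). Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.

[15] Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[16] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
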